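# Optimal Regular Formulas for the Projection onto $N$ Generic Half-Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Parallel hybrid algorithms for common solutions of $N$ variational inequalities project a point onto an intersection of half-spaces. The usual explicit formula for this step has exponentially many cases, and we ask whether a shorter one exists. Call a formula *regular* if it is composed of differentiable operations and of case distinctions with continuous values, such as the maximum and the absolute value. For $N$ generic normals in $\mathbb R^d$, we prove that every regular formula giving one coordinate of the projection exactly contains each right-hand side at least $\sum_{k<d}\binom{N-1}{k}$ times. The case-by-case formula attains this number, which is $2^{N-1}$ when $d\ge N$. For fixed generic normals with $d\ge N$, the least depth of a regular binary program is $N+\Theta(\log N)$, and regular scalar programs of any depth have $\Omega(N^3/\log N)$ edges. For arithmetic formulas with discontinuous sign tests, we obtain the weaker worst-case bound $2^{\Omega(\sqrt N)}$.

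**Keywords:** variational inequality; hybrid method; parallel computation; metric projection; explicit formula; lower bound

## 1. Introduction

Let $H$ be a real Hilbert space, let $K_1,\dots,K_N\subset H$ be closed and convex, and let $A_1,\dots,A_N:H\to H$ be monotone and Lipschitz continuous. The problem of common solutions to variational inequalities (CSVIP) asks for $x^*\in\bigcap_iK_i$ such that

$$\langle A_ix^*,v-x^*\rangle\ge0\quad\text{for all }v\in K_i,\ i=1,\dots,N.$$

Parallel hybrid methods first apply an extragradient step [1] or a subgradient extragradient step [2] to each inequality. This gives points $z_n^1,\dots,z_n^N$, each of which defines a half-space $Y_n^i$. The algorithm of Censor, Gibali, Reich and Sabach [3] then computes

$$x_{n+1}=P_{Y_n^1\cap\dots\cap Y_n^N\cap W_n}\,x_1,\tag{1}$$

where $W_n$ is one more half-space. The parallel inertial algorithm of Hammad, Rehman and De la Sen [4] has a step of the same kind.

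The authors of [4], like Hieu [5], motivate their work by the cost of (1): its explicit solution splits into $2^{N+1}$ subcases. Formulas of this type are given by Rutkowski [6] and, for two sets, by Ouyang [7]. However, counting the cases of one formula says nothing about other formulas. If $u_1,\dots,u_N$ are orthonormal, the projection of $0$ onto $\{v:\langle u_i,v\rangle\le b_i\text{ for all }i\}$ has $2^N$ cases, and yet it equals $\sum_i\min\{b_i,0\}u_i$. So it is natural to ask:

> *How short can an explicit formula for the projection onto $N$ half-spaces be?*

The closest lower bounds known to us count linear pieces along a line. Specially built parametric linear and quadratic programs have exponentially many such pieces [8,9]. Mulmuley [10] derived lower bounds for parallel algebraic computation from such examples. In his method, $2^N$ pieces yield a time bound of order $\sqrt N$. Telgarsky [11] used piece counting to obtain depth–width trade-offs for ReLU networks. This approach needs special instances. It also gives little for formulas with absolute values, since $N$ nested absolute values already produce $2^N$ pieces.

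Our goal is to answer the question exactly for regular formulas and generic normals. Theorem 1 shows that the case-by-case formula cannot be shortened by even one occurrence of a right-hand side $b_j$. This holds although we allow arbitrary differentiable operations, arbitrary precomputation from the normals, and free tests. Theorem 2 gives a nearly optimal formula with no hidden tests. Theorem 3 bounds programs of any depth that reuse intermediate results. Theorem 4 adapts piece counting to arithmetic formulas that are not regular.

For Theorems 1 and 3, we linearize a program at a point where all cases meet, as in Griewank's piecewise linearization [12]. We then show that the slopes of the different cases satisfy too few linear relations to come from a small program. Measuring complexity by the span of products of coefficients, as we do in Theorem 3, is an idea of Shoup and Smolensky [13].

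Section 2 contains the definitions and lemmas, and Section 3 the main theorems. Section 4 gives two examples, and Sections 5 and 6 discuss the scope of the results.

## 2. Definitions and Necessary Lemmas

After a translation, the point to be projected is $0$. For normals $U=(u_1,\dots,u_N)\in(\mathbb R^d)^N$ and offsets $b\in\mathbb R^N$, put

$$C(U,b)=\{v:\langle u_i,v\rangle\le b_i,\ i=1,\dots,N\}.$$

We call $b$ *feasible* if $C(U,b)\ne\emptyset$. In that case, we write

$$p(U,b)=P_{C(U,b)}0,\qquad F_U(b)=\langle e_1,p(U,b)\rangle .$$

Thus $F_U$ is one coordinate of the projection. A formula valid in an infinite-dimensional Hilbert space can be restricted to a subspace of dimension $d=N$, so our lower bounds cover that setting too.

A statement holds for *generic* $U$ if it holds outside the zero set of a nonzero polynomial depending only on $N$ and $d$. We always include in this zero set the systems in which some $d$ or fewer normals are linearly dependent.

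**Definition 1.** A *program* is a finite directed acyclic graph whose nodes take values in real normed spaces, with one real output. Each node is of one of three kinds.

- (i) An *input*.
- (ii) An *operation*, which applies a fixed function to its arguments. Constants are operations without arguments.
- (iii) A *case node*, which returns one of its arguments or the negative of one. The choice may depend on the inputs in any way, and the test that makes it is free.

The *depth* is the length of a longest path. The program is *binary* if each node has at most two arguments, and *scalar* if all values are real. It is a *formula* if each node other than an input is used at most once. In a formula, the number of paths from an input to the output is the number of occurrences of that input.

**Definition 2.** A program is *regular at* an input point if:

- (i) all nodes are defined at the admissible inputs near that point;
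- (ii) each operation is Fréchet differentiable at the arguments it receives at that point;
- (iii) the value of each case node is continuous at that point.

A *regular program for $F_U$* has inputs $b_1,\dots,b_N$, is regular at $b=0$, and returns $F_U(b)$ for all feasible $b$ near $0$. It may depend on $U$ in any way.

For example, an expression built from arithmetic operations, inner products, roots, exponentials, $\max$, $\min$ and $|\cdot|$ is regular wherever all its divisors are nonzero and all its radicands are positive. A program that has $U$ among its inputs is covered by fixing $U$.

Call $I\subset\{1,\dots,N\}$ *independent* if $(u_i)_{i\in I}$ is linearly independent. Let $G_I$ be the Gram matrix of these vectors, and let $(u_j^I)_{j\in I}$ be the dual basis of their span. With $a_i=\langle e_1,u_i\rangle$, define

$$p^I=\sum_{j\in I}b_ju_j^I,\qquad \lambda^I=-G_I^{-1}b_I,\qquad \sigma_{I,j}=\langle e_1,u_j^I\rangle=(G_I^{-1}a_I)_j .\tag{2}$$

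Then $p^I=-\sum_{i\in I}\lambda_i^Iu_i$, and $\langle u_i,p^I\rangle=b_i$ for $i\in I$. Each *slope* $\sigma_{I,j}$ is a rational function of $U$.

**Lemma 1.**

- (i) *A point $p\in C(U,b)$ equals $p(U,b)$ if and only if $p=-\sum_i\lambda_iu_i$ with $\lambda_i\ge0$ and $\lambda_i(b_i-\langle u_i,p\rangle)=0$ for all $i$. Moreover, $p(U,b)=p^I$ for some independent $I$.*
- (ii) *For each independent $I$, there is a nonempty open cone $\Omega_I$ of feasible offsets on which $F_U(b)=\sum_{j\in I}\sigma_{I,j}b_j$.*

**Proof.** Part (i) is the Karush–Kuhn–Tucker condition together with Carathéodory's theorem for cones. For (ii), define $\Omega_I$ by $\lambda_i^I>0$ for $i\in I$ and $\langle u_k,p^I\rangle<b_k$ for $k\notin I$. These conditions are met by choosing first $b_I$ and then the other offsets large. By (i), $p(U,b)=p^I$ on $\Omega_I$. $\square$

**Lemma 2.** *Let $\phi_1,\dots,\phi_R$ be linearly independent rational functions of $U$, and let $M\ge1$. Outside the zero set of a nonzero polynomial, the numbers $\phi_1(U),\dots,\phi_R(U)$ cannot all be integer combinations of the same $R-1$ or fewer real numbers with coefficients in $[-M,M]$.*

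**Proof.** There are finitely many integer $R\times(R-1)$ matrices with entries in $[-M,M]$. For each, choose a nonzero vector $\alpha$ orthogonal to its columns. A representation with that matrix forces $\sum_r\alpha_r\phi_r(U)=0$, and $\sum_r\alpha_r\phi_r$ is a nonzero rational function. Multiply the numerators of these finitely many functions and the denominators of the $\phi_r$. $\square$

Now consider a regular program for $F_U$. Label each edge entering an operation by the corresponding partial derivative, taken at the arguments received when $b=0$. Label each edge entering a case node by the identity. Along a path $\gamma$ from an input to the output, the labels compose to a linear map from $\mathbb R$ to $\mathbb R$. We identify this map with a number $\omega(\gamma)$.

**Lemma 3.** *For every independent $I$ and every $j\in I$,*

$$\sigma_{I,j}=\sum_\gamma\varepsilon_\gamma\,\omega(\gamma),\qquad\varepsilon_\gamma\in\{-1,0,1\},\tag{3}$$

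*where $\gamma$ runs over the paths from $b_j$ to the output. The coefficients $\varepsilon_\gamma$ may depend on $I$, but the numbers $\omega(\gamma)$ do not.*

**Proof.** A *selection* $\chi$ chooses one incoming edge and one sign at each case node. Given $\chi$, define a linear map $\ell_{g,\chi}$ on $\mathbb R^N$ for each node $g$ recursively:

- at the input $b_j$, put $\ell_{g,\chi}(\xi)=\xi_j$;
- at an operation, apply the edge labels to the maps of the arguments and add the results;
- at a case node, take the map of the selected argument with the selected sign.

Let $\ell_\chi$ be the map at the output. The coefficient of $\xi_j$ in $\ell_\chi$ has the form of the right-hand side of (3).

Fix $\xi\in\Omega_I$. There are finitely many selections, so the program uses a single selection $\chi$ at $t_k\xi$ for some sequence $t_k\downarrow0$. We claim that every node satisfies

$$g(t_k\xi)=g(0)+t_k\ell_{g,\chi}(\xi)+o(t_k).$$

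This is clear for inputs, and for operations it follows by induction from the chain rule. At a case node, $g(t_k\xi)=\pm h(t_k\xi)$ for a fixed argument $h$ and a fixed sign. The induction hypothesis for $h$ and the continuity of $g$ give $g(0)=\pm h(0)$, and the claim follows.

At the output, Lemma 1(ii) now gives

$$\ell_\chi(\xi)=\sum_{j\in I}\sigma_{I,j}\xi_j.\tag{4}$$

Thus the open set $\Omega_I$ is covered by finitely many subspaces, one for each $\chi$, defined by (4). One of them must be all of $\mathbb R^N$. Comparing coefficients for that $\chi$ proves (3). $\square$

## 3. Main Theorems

Put

$$\kappa(N,d)=\sum_{k=0}^{d-1}\binom{N-1}{k}.$$

This is the number of sets $I$ with $|I|\le d$ that contain a given index. It equals $2^{N-1}$ when $d\ge N$.

**Theorem 1.** *(Optimality of the case-by-case formula)*

*For generic $U\in(\mathbb R^d)^N$, every regular program for $F_U$ has at least $\kappa(N,d)$ paths from each input $b_j$ to the output. There is a regular formula for $F_U$ in which each $b_j$ occurs exactly $\kappa(N,d)$ times.*

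**Proof.** Fix $j$. We proceed in three steps.

**Step 1.** We show that the rational functions $\sigma_{I,j}$, with $j\in I$ and $|I|\le d$, are linearly independent.

Fix the normals $u_i$, $i\ne j$, so that any $d$ or fewer vectors among these and $e_1$ are linearly independent. Regard $u=u_j$ as the variable. For $J=I\setminus\{j\}$, let $E_J=\operatorname{span}\{u_i:i\in J\}$, and let $Q_J$ be the orthogonal projection onto $E_J^\perp$. Then $u_j^I=Q_Ju/\|Q_Ju\|^2$, so

$$\sigma_{I,j}=s_J(u):=\frac{\langle e_1,Q_Ju\rangle}{\|Q_Ju\|^2}.$$

Suppose that $\sum_J\alpha_Js_J=0$ is a nontrivial relation. Choose $J$ maximal under inclusion with $\alpha_J\ne0$.

For every other $J'$ with $\alpha_{J'}\ne0$, there is $i\in J\setminus J'$. Since $|J'|\le d-1$, we have $u_i\notin E_{J'}$. Hence $E_J\cap E_{J'}$ is a proper subspace of $E_J$, and we can choose $u^0\in E_J$ outside all these $E_{J'}$.

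Since $|J|\le d-1$, we also have $Q_Je_1\ne0$. Put $u=u^0+\tau Q_Je_1$. Then $s_J(u)=1/\tau$, while the other terms of the relation stay bounded as $\tau\to0$. This is a contradiction.

**Step 2.** We prove the lower bound. Apply Lemma 2 to these $R=\kappa(N,d)$ functions with $M=1$. If a regular program had fewer than $R$ paths from $b_j$, then (3) would be a representation of the excluded kind. Multiplying the exceptional polynomials over $j$ gives the first assertion.

**Step 3.** We show that the bound is attained. Take a single case node with arguments $\sum_{i\in I}\sigma_{I,i}b_i$, one for each $I$ with $|I|\le d$. Let it choose a set given by Lemma 1(i). All arguments are linear in $b$, so the node is continuous at $0$. The input $b_j$ occurs once for each $I$ containing $j$. $\square$

**Corollary 1.** *Let $d\ge N$ and let $U$ be generic.*

- (i) *Every regular formula for $F_U$ has at least $N2^{N-1}$ occurrences of offsets.*
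- (ii) *Every regular binary program for $F_U$ has depth at least $N-1+\log_2N$.*
- (iii) *If a feedforward ReLU network with hidden widths $w_1,\dots,w_D$ and no skip connections computes $F_U$ exactly, then $w_1\cdots w_D\ge2^{N-1}$.*

**Proof.** Part (i) is immediate. A binary program of depth $D$ has at most $2^D$ paths from the inputs to the output, which gives (ii). The network in (iii) is regular and has at most $w_1\cdots w_D$ paths from each input. $\square$

We now return to the CSVIP. Consider the first iteration of the parallel algorithm of [4], started from $x_0=x_1=x$. It computes

$$\Gamma(z^1,\dots,z^N)=P_{Y^1\cap\dots\cap Y^N}\,x,\qquad Y^i=\{v:\|z^i-v\|\le\|x-v\|\}.$$

Every system with $z^1-x,\dots,z^N-x$ linearly independent arises from a solvable CSVIP. Indeed, take $A_i=0$ and $K_i=\{v:\langle z^i-x,v-z^i\rangle\ge0\}$.

**Corollary 2.** *Let $\dim H\ge N\ge2$, and fix $x\in H$ and a unit vector $e_1$. Suppose that a formula in $z^1,\dots,z^N$ computes $\langle e_1,\Gamma\rangle$ and is regular wherever the vectors $z^i-x$ are linearly independent. Then each $z^j$ occurs in it at least $2^{N-2}$ times.*

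**Proof.** Complete $e_1$ to an orthonormal system $e_1,\dots,e_{N-1},e$. Choose generic $U=(u_1,\dots,u_{N-1})$ in $\operatorname{span}\{e_1,\dots,e_{N-1}\}$. For small $b\in\mathbb R^{N-1}$, put

$$z^N=x+2e,\qquad z^j=x+\frac{2(1-b_j)(e-u_j)}{\|e-u_j\|^2}\quad(j<N).$$

The vectors $z^i-x$ are linearly independent. In the variable $v'=v-x-e$, the point $x$ becomes $-e$, and the half-spaces become

$$\langle-e,v'\rangle\le0,\qquad\langle u_j-e,v'\rangle\le b_j\quad(j<N).$$

Let $p=p(U,b)=-\sum_j\lambda_ju_j$ as in Lemma 1. The multipliers tend to $0$ with $b$, and

$$-e-p=\sum_j\lambda_j(u_j-e)+\Big(1-\sum_j\lambda_j\Big)(-e).$$

By the same optimality condition, $\Gamma=x+e+p(U,b)$ for small $b$.

Each $z^j$ with $j<N$ is an affine function of $b_j$ alone. Substituting these functions and subtracting $\langle e_1,x\rangle$ therefore gives a regular formula for $F_U$. Theorem 1 gives the bound for $j<N$, and relabeling gives it for $j=N$. $\square$

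The formula in Step 3 uses a free test. The next formula uses only arithmetic and maxima. Its proof rests on an error bound of the kind familiar for linear complementarity problems [14]. Write $t_+=\max\{t,0\}$.

**Theorem 2.** *(A formula without hidden tests)*

*Let $u_1,\dots,u_N$ be linearly independent with Gram matrix $G$. Put $M=1+\operatorname{tr}G+\operatorname{tr}G^{-1}$ and*

$$\rho_I=\sum_{i\in I}(-\lambda_i^I)_++\sum_{k\notin I}\big(\langle u_k,p^I\rangle-b_k\big)_+ .$$

*Then, for all $b\in\mathbb R^N$,*

$$F_U(b)=\max_{I\subset\{1,\dots,N\}}\big\{\langle e_1,p^I\rangle-M\rho_I\big\}.\tag{5}$$

*For fixed $U$, this gives a regular binary formula with at most $N(N+1)2^N$ occurrences of offsets and depth at most $N+2\log_2N+O(1)$. If $d=N$ and the coordinates of $U$ are also inputs, it gives a formula over $+,-,\times,\div,\max$ of depth $N+O(\log^2N)$ that never divides by zero when the normals are independent.*

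**Proof. Step 1.** We show that $\delta:=\|p^I-p\|\le M\rho_I$, where $p=p(U,b)=-\sum_i\lambda_iu_i$.

Extend $\lambda^I$ by zero outside $I$. Put $w_i=b_i-\langle u_i,p\rangle$ and $w_i^I=b_i-\langle u_i,p^I\rangle$. Since $\lambda_iw_i=\lambda_i^Iw_i^I=0$ for all $i$,

$$\delta^2=\sum_i(\lambda_i-\lambda_i^I)(w_i-w_i^I)=-\sum_{i\in I}\lambda_i^Iw_i-\sum_{k\notin I}\lambda_kw_k^I.\tag{6}$$

For $i\in I$, we have

$$0\le w_i=\langle u_i,p^I-p\rangle\le\sqrt{G_{ii}}\,\delta\le M\delta.$$

For $k\notin I$, pairing $p^I-p$ with the $k$-th vector of the basis dual to $u_1,\dots,u_N$ gives

$$0\le\lambda_k\le\sqrt{(G^{-1})_{kk}}\,\delta\le M\delta.$$

Hence (6) yields $\delta^2\le M\delta\rho_I$.

**Step 2.** By Step 1, no term in (5) exceeds $F_U(b)$. For $I=\{i:\lambda_i>0\}$, we have $p^I=p$ and $\rho_I=0$. This proves (5).

**Step 3.** Each term in (5) involves $N+1$ linear forms in $b$ and has depth at most $2\log_2N+O(1)$. A balanced tree of maxima adds depth $N$.

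If $U$ is an input, compute the coefficients by Cramer's rule, dividing only by principal minors of $G$. By Berkowitz's theorem [15], determinants of order at most $N$ have binary programs over $+,-,\times$ of depth $O(\log^2N)$. Unfolding a program into a formula preserves its depth. $\square$

Reusing intermediate results can create many paths with few edges. The next bound applies at every depth.

**Theorem 3.** *(Programs of arbitrary depth)*

*Let $d\ge N\ge3$ and $m=\lfloor N/3\rfloor$. For generic $U$, every regular scalar program for $F_U$ has at least*

$$\frac{m^3}{\log_2(m^2+1)}$$

*edges.*

**Proof.** Choose disjoint index sets $V_0,V_1,V_2$ of size $m$, with $V_0=\{1,\dots,m\}$. To each family $\mathbf J=(J_{ij})_{i\in V_1,\,j\in V_2}$ of subsets of $V_0$, associate

$$\Phi_{\mathbf J}=\prod_{i\in V_1,\ j\in V_2}\sigma_{J_{ij}\cup\{i,j\},\,j}.$$

There are $R=2^{m^3}$ such functions.

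**Step 1.** We show that they are linearly independent. Put $\alpha_l=\sqrt{\epsilon2^{-l}}$ for $l\in V_0$. Let $G$ be the symmetric matrix with unit diagonal and entries

$$G_{li}=\alpha_l\quad(l\in V_0,\ i\in V_1\cup V_2),\qquad G_{ij}=t_{ij}\quad(i\in V_1,\ j\in V_2),$$

the remaining entries being zero. Fix a small $\epsilon>0$. Then $G$ is positive definite for all small $t=(t_{ij})$, so it is the Gram matrix of independent normals in $\mathbb R^d$.

There is a nonzero vector whose inner product with $u_i$ is $1$ for $i\in V_1\cup V_2$ and $0$ for all other $i$. Rotate the normals so that this vector is $e_1/\eta$, where $\eta=\eta(t)>0$. Then $a_i=\eta$ on $V_1\cup V_2$, and $a_i=0$ elsewhere.

For $I=J\cup\{i,j\}$ with $J\subset V_0$, the solution of $G_Iy=a_I$ has $y_i=y_j$ and $y_l=-2\alpha_ly_j$ for $l\in J$. By (2),

$$\sigma_{I,j}=y_j=\frac{\eta}{1+t_{ij}-2\epsilon\sum_{l\in J}2^{-l}}.$$

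The $2^m$ subset sums in the denominator are distinct. After division by $\eta$, these slopes are therefore linearly independent functions of the single variable $t_{ij}$. Products of linearly independent functions of separate variables are linearly independent. Hence so are the functions $\eta^{-m^2}\Phi_{\mathbf J}$ of $t$, and thus the rational functions $\Phi_{\mathbf J}$ of $U$.

**Step 2.** Choose $U$ outside the exceptional set of Lemma 2 for these functions and $M=2^{m^5}$. Suppose that a regular scalar program has $S$ edges, with $(m^2+1)^S<R$. In particular, $S\le m^3$.

The edge labels are real numbers, and a path is determined by its set of edges. By Lemma 3, each slope is a signed sum of at most $2^S$ monomials in the labels, with every exponent at most $1$.

Consequently, each $\Phi_{\mathbf J}(U)$ is an integer combination of the $(m^2+1)^S$ monomials whose exponents are all at most $m^2$. Its coefficients are bounded in absolute value by $2^{Sm^2}\le M$. This contradicts Lemma 2. $\square$

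Finally, we drop regularity and charge for the tests. A *formula with sign tests* is a tree whose leaves are offsets or real constants. Its other nodes are the binary operations $+,-,\times,\div,\max$ and the ternary operation "if $g\ge0$ then $h$ else $h'$". We set $g/0=0$, so that such a formula is always defined. The following proof combines the ideas of [10,11] with a decomposition in the spirit of Brent [16].

**Theorem 4.** *(Discontinuous tests)*

*For every $N$, there are linearly independent normals in $\mathbb R^N$ such that every formula with sign tests computing $F_U$ on $\mathbb R^N$ has at least $2^{\sqrt{(N-1)/3}-1}$ leaves.*

**Proof. Step 1.** We construct a line on which $F_U$ has at least $2^{N-1}$ affine pieces. For $t\in[0,1]$, define

$$h_0=t,\qquad\mu_i^0=(2h_{i-1}-1)_+,\qquad h_i=|2h_{i-1}-1|=2\mu_i^0-2h_{i-1}+1.$$

Then $0\le\mu_i^0\le1$. The function $\mu_N^0$ alternates between $0$ and $1$ at the points $k2^{1-N}$, $k=0,\dots,2^{N-1}$. By induction, there are affine functions $\beta_i$ and constants $c_{ik}$ such that

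$$\mu_i^0=\Big(-\beta_i(t)-\sum_{k<i}c_{ik}\mu_k^0\Big)_+ .\tag{7}$$

Put $G_{ii}=1$, $G_{ik}=G_{ki}=\epsilon^{i-k}c_{ik}$ for $k<i$, and $b_i(t)=\epsilon^i\beta_i(t)$. For small $\epsilon>0$, the matrix $G$ is the Gram matrix of independent normals. Write the multipliers as $\lambda_i=\epsilon^i\mu_i$. The optimality conditions become

$$\mu_i=\Big(-\beta_i(t)-\sum_{k<i}c_{ik}\mu_k-\sum_{k>i}\epsilon^{2(k-i)}c_{ki}\mu_k\Big)_+ .\tag{8}$$

Comparing (7) and (8) successively for $i=1,\dots,N$ gives

$$\|\mu-\mu^0\|_\infty\le K\epsilon^2\|\mu\|_\infty,$$

with $K$ independent of $t$ and of $\epsilon\le1$. For small $\epsilon$, it follows that $|\mu_N-\mu_N^0|<1/2$ on $[0,1]$.

Rotate the normals so that the last vector of their dual basis is a multiple of $e_1$. Then $F_U(b(t))$ is a nonzero multiple of $\mu_N(t)$. It is continuous and piecewise affine by (5), and it rises and falls alternately across $2^{N-1}$ consecutive intervals. Hence it has at least $2^{N-1}$ affine pieces.

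**Step 2.** Consider a formula with $s$ leaves, each affine in $t$. We show that finitely many points split the line into at most $s^{1+3\log_2s}$ open intervals, on each of which the formula is a rational function of degree at most $s$. Here the degree is the larger of the degrees of the numerator and denominator. It is subadditive under arithmetic operations.

We use induction on $s$, the case $s=1$ being clear. Starting from the root, follow a child with the largest number of leaves until a leaf is reached. This path has at most $s-1$ inner nodes. The subformulas attached to it have sizes $s_k\le s/2$, with $\sum_ks_k\le s$.

Take an interval of the common refinement of their partitions. On it, each attached subformula is one rational function. Going up the path, list the rational functions that each node could represent. We start with one candidate. An arithmetic node does not increase the number of candidates, and a maximum or a test increases it by at most one. Thus each node has at most $s$ candidates, each of degree at most the number of leaves below that node.

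At each node, the tested quantity or the divisor also has at most $s$ candidates, each of degree at most $s$. For a maximum, the tested quantity is the difference of the arguments. Remove the zeros of all such candidates that do not vanish identically. This removes at most $(s-1)s^2$ points and leaves at most $s^3$ subintervals. By induction along the path, every node equals a single candidate on each subinterval.

The total number of intervals is therefore at most

$$s^3\sum_ks_k^{1+3\log_2s_k}\le s^3\,s^{3(\log_2s-1)}\sum_ks_k\le s^{1+3\log_2s}.$$

**Step 3.** A rational function that agrees with a piecewise affine function on an interval is affine there. Steps 1 and 2 give

$$N-1\le\log_2s+3(\log_2s)^2\le3(\log_2s+1)^2,$$

which proves the theorem. $\square$

**Remark 1.**

- (i) For $d\ge N$, Theorems 1 and 3 apply to rational normals arbitrarily close to an orthonormal system. The bounds are not caused by ill conditioning.
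- (ii) Differentiability cannot be replaced by continuity in Theorem 1. For independent normals, $F_U$ is continuous. By Kolmogorov's superposition theorem [17], on a cube it can be written with additions and continuous functions of one variable, each offset occurring only $2N+1$ times.

## 4. Numerical Examples

All values in this section are exact evaluations of the formulas above.

**Example 1.** In $\mathbb R^{N+1}$, take $u_i=\alpha_ie_1+e_{i+1}$ with $\alpha_i=\sqrt{2^i\pi}$. Then $G_I=\mathrm{Id}+\alpha_I\alpha_I^{\mathsf T}$, and (2) gives

$$\sigma_{I,j}=\frac{\alpha_j}{1+\pi\sum_{i\in I}2^i}.$$

Since $\pi$ is transcendental, these $2^{N-1}$ numbers are linearly independent over $\mathbb Q$ for each $j$. By Lemma 3, each $b_j$ occurs at least $2^{N-1}$ times in every regular formula for $F_U$.

Minimizing first over the last $N$ coordinates shows that $r=F_U(b)$ satisfies $r=\sum_i\alpha_i\min\{0,b_i-\alpha_ir\}$. Therefore

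$$F_U(b)=\min_{I\subset\{1,\dots,N\}}\frac{\sum_{i\in I}\alpha_ib_i}{1+\sum_{i\in I}\alpha_i^2}.\tag{9}$$

This formula attains the lower bound and contains no hidden test.

The example also shows that regularity is a real restriction. The minimum in (9) is attained at the empty set or at one of the $N$ sets $\{i:b_i/\alpha_i\le b_k/\alpha_k\}$. Using their discontinuous indicators in the numerator and denominator gives a formula with sign tests that has only $O(N^2)$ leaves.

**Example 2.** Table 1 evaluates Theorem 1 for the dimensions and numbers of inequalities used in the first experiment of [4]. The last column is $\lceil\log_2(N\kappa(N,d))\rceil$, a lower bound on the depth of regular binary programs.

**Table 1.** Shortest regular formulas for one coordinate, with generic normals.

| $N$ | $d$ | Occurrences of each offset | Total occurrences | Depth at least |
|---|---|---|---|---|
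| 20 | 2 | 20 | 400 | 9 |
| 20 | 5 | 5,036 | 100,720 | 17 |
| 20 | 10 | 262,144 | 5,242,880 | 23 |
| 20 | 20 | 524,288 | 10,485,760 | 24 |
| 5 | 10 | 16 | 80 | 7 |
| 10 | 10 | 512 | 5,120 | 13 |
| 15 | 10 | 14,913 | 223,695 | 18 |

## 5. Discussion

The results have the following consequences and limits.

- (i) The $N$ extragradient steps of a parallel hybrid method can be performed simultaneously. In contrast, for generic normals with $d\ge N$, exact projection by a regular binary program needs $N+\Theta(\log N)$ parallel steps, however many processors are available.
- (ii) The bounds concern exact values. They do not apply to approximate solutions of the quadratic program. Theorems 1 and 3 also do not apply to active-set methods that have discontinuous intermediate quantities.
- (iii) For formulas with sign tests and $d=N$, the worst-case length lies between $2^{\Omega(\sqrt N)}$ and $2^{N+O(\log^2N)}$. We do not determine it.
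- (iv) Theorem 3 leaves open whether regular programs of polynomial size and large depth exist.

## 6. Conclusions

For generic normals, we have determined the least number of occurrences of the offsets in a regular formula for a coordinate of the projection onto $N$ half-spaces. When the dimension is at least $N$, it is $N2^{N-1}$, and the familiar list of cases attains it. The exponential length noted in [4,5] is therefore shared by all regular formulas for this projection in such dimensions. The same comparison of slopes gives a nearly exact depth bound and a nearly cubic bound on the size of regular scalar programs.
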